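# How many asymmetric communities can be counted in a multi-layer directed network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a multi-layer stochastic co-block model with $n$ nodes, $L$ layers and at most $K$ communities on each side. Qing (2026) estimates the sender and receiver community numbers consistently when the layers are dense, the labels can be recovered exactly, and $K^2L\log n=o(n)$. We determine how large $K$ can be. For edge density $\rho$ and relative separation $\eta$, the minimax threshold is $nL\rho\eta^2\asymp K\log K$. A sequential test attains it with no assumption on density, rank or label recovery. We also find the threshold when the layers cancel on average. For dense networks with nearly equal community sizes and $L=o(\log n)$, we obtain the exact constant: the critical number of communities is
$$\frac{nL}{2\log n}\log\frac1{1-\eta^2}.$$
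These optimal estimators use exhaustive search. A polynomial-time estimator covers all of Qing's range, and in dense networks it counts order $n$ communities once $L$ is at least of order $\log n$.

## 1. Introduction

A multi-layer directed network records several kinds of one-way relation among the same nodes, such as exports of different goods between countries. Nodes that send alike need not receive alike. The multi-layer stochastic co-block model (ML-ScBM) therefore has two partitions, into $K_s$ sender and $K_r$ receiver communities (Rohe et al., 2016; Su et al., 2024). Clustering methods for this model take $(K_s,K_r)$ as input, so the pair must be estimated first.

For one undirected layer, Jin et al. (2023) give an optimal method for a fixed number $K$ of communities. The tests of Lei (2016) and Wu et al. (2026) let $K$ grow, but more slowly than $n^{1/6}$. For two-sided models, Watanabe and Suzuki (2021) give a sequential test. Yang et al. (2026) prove that cross-validation is consistent, under a singular value condition, when $K$ is a small power of $n$. When the community numbers are known, limits of clustering are available for planted partitions (Chen and Xu, 2016), Gaussian biclustering (Even et al., 2025) and a two-block multi-layer model (Lei et al., 2024).

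The closest work is Qing (2026). Write $K=\max(K_s,K_r)$. Theorem 3 of that paper gives a consistent estimator when communities have size at least of order $n/K$ and any two differ by a constant in one layer-averaged block probability. It also assumes:

- edge probabilities bounded away from $0$ and $1$;
- a clustering algorithm that recovers every label;
- $K^2L\log n=o(n)$ and $K^3=o(nL)$.

Thus additional layers can shrink the permitted range of $K$. No lower bound is given.

We keep the size and separation conditions, drop the others, and find the true limit on $K$. Our contributions are these.

- **The minimax rate.** One estimator, which uses no model parameters, is consistent when $nL\rho\eta^2\ge CK\log(eK)$. It also adapts to layers that cancel. In both cases a lower bound matches up to a universal constant (Theorems 3 and 4).
- **The sharp threshold.** For dense networks with comparable community sizes, we find the exact constant, with all $K_sK_rL$ block probabilities unknown (Theorem 5).
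- **Polynomial time.** For dense networks, the range $K=o(\sqrt{n/(L\log n)})$ widens to $K\le c\min\{e^{cL}\sqrt{nL/\log n},\,nL/\log n,\,n\}$, and to $K\le cn$ when $L\gtrsim\log n$ (Theorem 6). For $L=o(\log n)$, reaching $K=n^{1/2+\varepsilon}$ would solve a planted clique problem (Proposition 1).

Section 2 sets out the model. Section 3 constructs the test, Section 4 gives the estimators and their limits, and Section 5 concludes. The proofs are in the appendices.

## 2. Model and problem setup

### 2.1. The multi-layer stochastic co-block model

**Definition 1 (ML-ScBM).** Let $g^s:[n]\to[K_s]$ and $g^r:[n]\to[K_r]$ be onto, and let $B^{(1)},\dots,B^{(L)}\in[0,1]^{K_s\times K_r}$. We observe independent variables
$$A^{(\ell)}_{ij}\sim\mathrm{Bernoulli}\big(B^{(\ell)}(g^s(i),g^r(j))\big),\qquad i\ne j,\quad \ell\in[L].$$

### 2.2. Problem statement

We want to estimate $(K_s,K_r)$ with error probability tending to zero, uniformly over a class of models.

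A *co-partition* $\pi$ consists of a partition of $[n]$ into sender cells and another into receiver cells. Write $|\pi|$ for its total number of cells and $\mu(\pi)$ for its smallest cell size. The true co-partition is $\pi^*$. The letters $c,C$ denote positive universal constants unless stated otherwise, and $0/0=0$.

### 2.3. Technical assumptions

Let $m$ be a positive integer and let $\rho,\eta\in(0,1]$. These and $L$ may depend on $n$.

**Assumption 1.** Each community has at least $m$ nodes, and each block probability is at most $\rho$.

**Assumption 2.** For any sender communities $k\ne k'$ there is a receiver community $l$ such that the differences $\delta_\ell=B^{(\ell)}(k,l)-B^{(\ell)}(k',l)$ satisfy
$$\text{(S1)}\quad\Big|\frac1L\sum_\ell\delta_\ell\Big|\ge\eta\rho,\qquad\text{or, in the weaker version,}\qquad\text{(S2)}\quad\frac1L\sum_\ell\delta_\ell^2\ge\eta^2\rho^2 .$$
The same holds with the two sides exchanged.

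Let $\Theta_1(m,\rho,\eta)\subset\Theta_2(m,\rho,\eta)$ be the classes given by Assumption 1 together with (S1) and (S2), respectively. Qing's models lie in $\Theta_1(\lceil c_0n/K\rceil,1,\eta)$ with $c_0$ and $\eta$ fixed. Condition (S2) allows the layer average to carry no signal. Put
$$\lambda=L\rho\eta^2,\qquad I_1=m\lambda,\qquad I_2=\min\{m\lambda,\ m^3\lambda^2/L\},\qquad \phi(x)=\log(en/x).$$
We often use that $x\phi(x)\ge\log(en)$ for $1\le x\le n$.

## 3. A matching-based goodness-of-fit test

Estimating all block probabilities creates more noise than one missing community creates signal. We instead test a candidate $\sigma$ by letting another co-partition $\pi$ point to pairs of nodes that $\sigma$ joins wrongly. The difference between two rows of one true community is symmetric, whatever the block probabilities are. Self-normalization under symmetry goes back to Efron (1969). Estimation by pairwise tests follows Le Cam and Birgé (see Birgé, 2006).

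### 3.1. Comparing two nodes

Fix $\pi$ with $\mu(\pi)\ge5$, and put $r=\lfloor\mu(\pi)/5\rfloor$. Cut the first $5r$ nodes of each cell $S$ into consecutive *panels* $S[1],\dots,S[5]$ of size $r$. The *colour* of a pair of nodes is the least $\kappa$ such that neither node lies in the $\kappa$th panel of any sender or receiver cell. Two nodes exclude at most four colours, so $\kappa$ exists.

Write $\xi_{j\ell}(i,i')=A^{(\ell)}_{ij}-A^{(\ell)}_{i'j}$. Let $i\in S$ and $i'\in S'$ be a pair of colour $\kappa$ in different sender cells, and let $R$ be a receiver cell. Match $S[\kappa]$ with $S'[\kappa]$ in increasing order, and set
$$\hat w_\ell=\sum\xi_{j\ell}(a,a')\Big/\sum|\xi_{j\ell}(a,a')|,$$
where both sums run over matched pairs $(a,a')$ and $j\in R\setminus\{a,a'\}$. Define
$$Z_\pi(i,i')=\max_R\ \max_{w\in\{\mathbf 1,\hat w\}}\ \frac{\big(\sum_{j\in R[\kappa]}\sum_\ell w_\ell\,\xi_{j\ell}(i,i')\big)^2}{\sum_{j\in R[\kappa]}\sum_\ell w_\ell^2\,\xi_{j\ell}(i,i')^2}.$$
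Receiver pairs are treated by transposing every layer.

### 3.2. The test statistic and its guarantees

Call $\pi$ a *challenger* to $\sigma$ if $\pi\ne\sigma$, $|\pi|\ge|\sigma|$ and $\mu(\pi)\ge5$. On each side, take the lexicographically greedy maximal matching among the pairs that $\sigma$ joins and $\pi$ separates. Let $d=d(\sigma,\pi)$ be the total number of matched pairs. Lemma 1 shows that $d\ge1$. Set
$$\hat T(\sigma)=\max_{\text{challengers }\pi}\frac{\text{the }\lceil d/2\rceil\text{th largest }Z_\pi\text{ among matched pairs}}{\phi(\min\{\mu(\pi),d\})},$$
with an empty maximum equal to $0$. Let $\hat T_n(k_s,k_r)$ be the minimum of $\hat T(\sigma)$ over all $\sigma$ with $k_s$ sender cells and $k_r$ receiver cells.

**Theorem 1 (Behavior under the null).** In every ML-ScBM, $\mathbb P(\hat T(\pi^*)>600)\le n^{-4}$.

**Theorem 2 (Behavior under underfitting).** Let the model lie in $\Theta_\nu(m,\rho,\eta)$, where $\nu\in\{1,2\}$, $m\ge5$ and $I_\nu\ge C\phi(m)$. With probability at least $1-n^{-4}$:

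(a) $\hat T_n(k_s,k_r)\ge cI_\nu/\phi(m)$ for all $(k_s,k_r)\ne(K_s,K_r)$ with $k_s+k_r\le K_s+K_r$;

(b) if also $I_\nu\ge C\log n$, then $\hat T(\sigma)\ge cI_\nu/\log n$ for all $\sigma\ne\pi^*$ with $|\sigma|\le|\pi^*|$.

**Remark 1.** The power proof in Qing (2026) starts from a fitted cell that contains two entire true communities. Such a cell need not exist, since a fit may scatter every community. The matching above requires no such cell.

## 4. Algorithms for selecting the asymmetric community numbers

### 4.1. The sequential algorithm and its optimality

**Algorithm 1.** Visit the pairs $(k_s,k_r)$ in Qing's order: by increasing sum, then by increasing $k_s$. Return the first pair $(\hat K_s,\hat K_r)$ with $\hat T_n\le600$, together with a minimizing co-partition $\hat\sigma$.

**Theorem 3 (Consistency).** Under the hypotheses of Theorem 2, with $C$ large enough,
$$\mathbb P\big((\hat K_s,\hat K_r)=(K_s,K_r)\big)\ge1-2n^{-4}.$$
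If also $I_\nu\ge C\log n$, then $\mathbb P(\hat\sigma=\pi^*)\ge1-2n^{-4}$.

**Theorem 4 (Optimality).** Let $m\le n/6$, $\eta\le1/4$ and $I_\nu\le c\phi(m)$. Every estimator of $(K_s,K_r)$ errs with probability at least $0.45$ on some model in $\Theta_\nu(m,\rho,\eta)$. This model can be taken with $n/(2m)\le K_s=K_r\le n/m$ and all block probabilities in $[\rho/4,3\rho/4]$.

**Remark 2.** When $m\asymp n/K$, the thresholds for (S1) and (S2) are, respectively,
$$\frac{nL\rho\eta^2}{K}\asymp\log(eK)\qquad\text{and}\qquad\frac{nL\rho\eta^2}{K}\asymp\log(eK)+\sqrt{\frac{LK\log(eK)}{n}} .$$
They cover bounded average degree as well as $K$ of order $n$. The second has the shape of the clustering threshold for Gaussian mixtures with known $K$; see Even et al. (2025).

### 4.2. A tournament variant and the sharp threshold

Fix $\eta\in(0,1)$ and put $h(x)=-\frac12\log(1-x^2)$. Let $\Theta_{\rm bal}$ consist of the models in $\Theta_1(m,1,\eta)$ whose communities have at most $\bar m$ nodes. Call a block-constant matrix *$\eta$-separated* if any two rows from different cells differ by at least $\eta$ somewhere, and likewise for columns.

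**Algorithm 2.** The inputs are $m$, $\bar m$, a number $\eta'<\eta$ and a positive integer $t$. Put $\gamma=\eta'/(8t)$ and $\zeta=m^{-1/4}$.

1. Flip each entry of $A$ independently with probability $\frac12-\zeta$, obtaining $A'$. This is data fission (Leiner et al., 2025).
2. For each $\sigma$ with cell sizes in $[m,\bar m]$, form a block-constant $n\times n$ matrix $M_\sigma$. Its value on a block is the average of $(A'-\frac12+\zeta)/(2\zeta)$ over the off-diagonal positions and all layers, clipped to $[0,1]$. Keep $\sigma$ if $M_\sigma$ is $\eta'$-separated.
3. For kept $\pi\ne\sigma$, call a position *visible* if $|M_\pi-M_\sigma|>\gamma$ there, and *large* if $|M_\pi-M_\sigma|\ge\eta'-3\gamma$. For each of these two sets, take its $N$ off-diagonal entries of $A$ over all layers. Let $Y$ count the ones where $M_\sigma>M_\pi$ and the zeros where $M_\sigma<M_\pi$. Let $Np_\pi$ and $Np_\sigma$ be the means of $Y$ predicted by the two matrices. Put $p_0=p_\pi+\gamma/4$ and $p_1=p_\sigma-\gamma/4$.
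4. Use the set with the larger $Nh(p_1-p_0)$, taking the visible set in a tie and giving an empty set the value $0$. Say that $\pi$ *beats* $\sigma$ if $Y$ is strictly more likely under $\mathrm{Bin}(N,p_0)$ than under $\mathrm{Bin}(N,p_1)$.
5. Return the kept co-partition that beats all others, if there is one.

Two co-partitions cannot beat each other, so the output is unambiguous.

**Theorem 5 (Sharp threshold).** Fix $\varepsilon\in(0,1)$. Suppose that $m\to\infty$ and $2m\le\bar m=n^{o(1)}$.

(a) If $mLh(\eta)\ge(1+\varepsilon)\log n$, there are $\eta'$ and $t$, depending only on $\eta$ and $\varepsilon$, for which Algorithm 2 returns $\pi^*$ with probability $1-o(1)$, uniformly over $\Theta_{\rm bal}$.

(b) If $mLh(\eta)\le(1-\varepsilon)\log n$, every estimator of $(K_s,K_r)$ has worst-case error at least $\frac12-o(1)$ over $\Theta_{\rm bal}$. This remains true when all sizes are $m+O(1)$ and all block probabilities equal $(1\pm\eta)/2$.

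**Remark 3.** With $K\sim n/m$ and $L=o(\log n)$, this is the critical value stated in the abstract. The constant $h(\eta)$ is a Chernoff information, as in exact recovery with fixed $K$ (Abbe and Sandon, 2015). In this regime, counting the communities is as hard in the worst case as labelling every node.

### 4.3. A polynomial-time variant

The next algorithm compares two nodes through other nodes, as Zhang et al. (2017) do. It also enumerates small seed sets, as Alon et al. (1998) do for planted clique.

**Algorithm 3.** Fix an integer $b\ge0$. For senders $i\ne i'$, run through all choices of disjoint ordered pairs $(a_t,a'_t)$, $0\le t\le2b$, that avoid $i$ and $i'$.

1. Let $J$ be the set of remaining nodes. For $j\in J$, compute
$$Q_j=\sum_{t=1}^b\sum_\ell\xi_{j\ell}(a_t,a'_t)\,\xi_{j\ell}(a_{t+b},a'_{t+b}),\qquad X_{j\ell}=\xi_{j\ell}(a_0,a'_0)\,\xi_{j\ell}(i,i').$$
2. For each set of the form $\{j\in J:Q_j\ge q\}$, compute $W=(\sum X_{j\ell})^2/\sum X_{j\ell}^2$, summing over that set and all layers.

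Join $i$ and $i'$ if no choice gives $W>(8b+18)\log n$. Return the connected components, and do the same for receivers. The running time is $O((b+1)Ln^{4b+6})$.

**Theorem 6 (Consistency in polynomial time).** Put $\omega=L\rho^2\eta^4$. Suppose that $m\ge8(b+1)$ and
$$m^2\omega\ge C(b+1)\big(m+ne^{-b\omega/280}\big)\log n .$$
On $\Theta_2(m,\rho,\eta)$, Algorithm 3 returns $\pi^*$ with probability at least $1-n^{-3}$.

**Remark 4.** Take $\rho=1$, $\eta$ fixed and $m\asymp n/K$, and let $c$ depend on the fixed parameters.

- With $b=0$, the condition holds for $K\le c\min\{\sqrt{nL/\log n},\,n\}$. This includes every sequence of models covered by Qing's Theorem 3.
- With $b=1$, it holds for $K\le c\min\{e^{cL}\sqrt{nL/\log n},\,nL/\log n,\,n\}$.
- If $L\ge\alpha\log n$ for a fixed $\alpha>0$, a fixed $b$ gives $ne^{-b\omega/280}\le1$, and $K\le cn$ suffices.

**Proposition 1 (Reduction from planted clique).** Fix $\eta\le1/2$. Let $m\to\infty$, $m\le n/10$ and $N=n-m\lfloor n/(2m)\rfloor$. An estimator that is uniformly consistent over $\Theta_1(m,1,\eta)$ yields a consistent test for a planted clique of size $4m$ in $G(2N,2^{-L})$. The additional expected time is $O(n^2L)$.

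For $m\le n^{1/2-\varepsilon}$ and $L=1$, the planted clique conjecture excludes such a test in polynomial time. For general $L=o(\log n)$, the conclusion needs the analogous conjecture at edge density $n^{-o(1)}$.

## 5. Conclusion

We have found the minimax order of the number of communities that can be counted in the ML-ScBM, and its exact constant for dense networks with comparable community sizes. Additional layers enlarge the feasible range.

The results are theoretical. Algorithms 1 and 2 take exponential time, and the constants in Algorithm 1 are not meant for practice. Three questions remain open: the sharp constant when some communities are very large, the threshold when $K_s$ and $K_r$ have very different orders, and the best polynomial-time rate in sparse networks.

## Appendix A. Behavior of the test statistic

We use the Hoeffding, Bernstein and Chernoff inequalities, and the equivalent descriptions of sub-Gaussian variables (Vershynin, 2018, Proposition 2.5.2). For independent symmetric $X_k$, conditioning on the $|X_k|$ and applying Hoeffding's inequality gives
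$$\mathbb P\Big(\big(\textstyle\sum X_k\big)^2>y\sum X_k^2\Big)\le2e^{-y/2}.\tag{1}$$

### A.1. Counting challengers

**Lemma 1.** (a) If $\pi$ challenges $\sigma$, then $d\ge1$. If $\pi$ has more cells than $\sigma$ on one side, then $d\ge\mu(\pi)/2$.

(b) For given $\sigma$, $\mu$ and $d$, at most $e^{8dx}$ challengers have these values, where $x=\phi(\min\{\mu,d\})$.

*Proof.* View co-partitions as partitions of $2n$ points, a sender copy and a receiver copy of each node. Let $H$ be the set of $2d$ matched points. By maximality of the matching, $\sigma$ refines $\pi$ outside $H$.

(a) If $d=0$, then $|\pi|\ge|\sigma|$ forces $\pi=\sigma$. If $2d<\mu(\pi)$, every cell of $\pi$ has a point outside $H$. Then $\sigma$ has at least as many cells as $\pi$ on each side.

(b) We have $|\sigma|\le|\pi|\le2n/\mu\le e^x$. There are $\binom{2n}{2d}\le e^{2dx}$ choices of $H$. Outside $H$, $\pi$ has at least $|\pi|-2d$ cells, so it arises from $\sigma$ by at most $2d$ merges. Each merge, allowing a trivial one, has at most $e^{2x}$ choices. Each point of $H$ is then put in an existing or a new cell, in at most $e^x$ ways. The product is $e^{8dx}$. ∎

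### A.2. Proof of Theorem 1

Fix a challenger $\pi$ to $\pi^*$, and let $x$ be as in Lemma 1. If its ratio exceeds $600$, at least $d/20$ matched pairs of one side and one colour have $Z_\pi>600x$.

Fix a set of matched pairs of one side and colour, say senders of colour $\kappa$. Condition on the rows in the $\kappa$th sender panels. This fixes all the weights. The pairs use other, mutually disjoint rows, and each pair lies in one true community. Hence their differences are independent and symmetric. By (1), each pair independently has $Z_\pi>600x$ with probability at most $4(n/\mu)e^{-300x}\le e^{-298x}$.

The ratio therefore exceeds $600$ with probability at most $2^de^{-298dx/20}\le e^{-14dx}$. Lemma 1 and $dx\ge\log(en)$ bound the sum over all challengers by $n^2(en)^{-6}\le n^{-4}$. ∎

### A.3. Properties of the estimated weights

For $p,q\in[0,\rho]^L$, put $\delta_\ell=p_\ell-q_\ell$, $s_\ell=p_\ell+q_\ell-2p_\ell q_\ell\le2\rho$, and
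$$\Gamma(v)=\sum_\ell\big(v_\ell\delta_\ell-4v_\ell^2s_\ell\big).$$

**Lemma 2.** Suppose $\sum_\ell\delta_\ell^2\ge\lambda\rho$. Independently over $\ell$, let $\hat w_\ell=\sum\xi/\sum|\xi|$ be formed from $N$ independent copies $\xi$ of the difference of independent $\mathrm{Bernoulli}(p_\ell)$ and $\mathrm{Bernoulli}(q_\ell)$ variables. Put $J=\min\{\lambda,N\lambda^2/L\}$. There is a deterministic $\theta\in(0,1/4]$ with $\mathbb P(\Gamma(\theta\hat w)<cJ)\le e^{-cNJ}$.

*Proof.* Fix a layer with $s>0$ and drop its index. Put $z=Ns$, $\tau=\delta/s$ and $M=\sum|\xi|\sim\mathrm{Bin}(N,s)$. Given $M\ge1$, $\hat w$ is an average of $M$ independent signs with mean $\tau$. Hence $\mathbb E\hat w=\tau\,\mathbb P(M\ge1)$. The layer contributes $u=-\theta z\tau\hat w+4\theta^2z\hat w^2$ to $-N\Gamma(\theta\hat w)$.

Suppose $z\le1$. Then $z/2\le\mathbb P(M\ge1)\le z$ and $|u|\le2\theta z$. The inequality $e^u\le1+u+u^2$ gives $\log\mathbb Ee^u\le-\theta z^2\tau^2/2+8\theta^2z^2$.

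Suppose $z>1$. Then $\mathbb P(M\ge1)\ge1/2$. Splitting on $M\le z/2$ gives, for $0<y\le2$,
$$\mathbb P(|\hat w-\tau|\ge y)\le e^{-z/8}+2e^{-zy^2/4}\le3e^{-zy^2/32}.$$
So $G=\sqrt z(\hat w-\mathbb E\hat w)$ is centered and sub-Gaussian with a universal constant. Moreover,
$$u\le-\theta z\tau^2/2-\theta\sqrt z\,\tau G+8\theta^2z\tau^2+8\theta^2G^2 .$$
By Cauchy–Schwarz, $\log\mathbb Ee^u\le-\theta z\tau^2/4+C\theta^2$ for all $\theta$ below a universal $\theta_0\le1/4$.

Put $\bar z=2N\rho$, $a=N^2\lambda\rho/\max\{1,\bar z\}$ and $a'=L\min\{1,\bar z\}^2$. Summing over layers gives
$$\log\mathbb Ee^{-N\Gamma(\theta\hat w)}\le-\theta a/4+C\theta^2a' .$$
At $\theta=\min\{\theta_0,a/(8Ca')\}$, the right side is at most $-c\min\{a,a^2/a'\}$. We have $a^2/a'=N^2\lambda^2/(4L)$. Also $a\ge NJ/2$, because $\rho\ge\lambda/L$. Markov's inequality completes the proof. ∎

### A.4. Proof of Theorem 2

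We may take $m=\mu(\pi^*)$, since increasing $m$ increases $I_\nu$ and decreases $\phi(m)$. We use $\pi^*$ as the challenger, so $r\ge m/9$. We describe senders; receivers are treated identically.

**Step 1: weights.** For true cells $S\ne S'$, fix a separating receiver cell $R$, and let $p,q$ be the corresponding block probabilities. For each colour, choose a vector $v$ as follows.

- Under (S1), take $v=\pm(\eta/16)\mathbf 1$, with the sign of $\sum_\ell\delta_\ell$. Then $\Gamma(v)\ge\lambda/32$.
- Under (S2), take $v=\theta\hat w$ from Lemma 2. Here $N\ge r^2$, so $J\ge I_2/(81m)$.

Outside an event of probability $10n^2e^{-cmI_\nu}$, all these vectors satisfy $r\Gamma(v)\ge4y$. Here $y=c_1I_\nu$ with $c_1$ universal. Exchanging $S$ and $S'$ changes $v$ to $-v$.

**Step 2: single rows.** Fix a colour $\kappa$ and condition on the rows in the $\kappa$th sender panels. Put $e_\ell=\mathbf 1\{p_\ell+q_\ell>1\}$. For $i\in S$ outside all $\kappa$th panels, define
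$$Y_i(S')=\sum_{j\in R[\kappa]}\sum_\ell\Big(v_\ell A^{(\ell)}_{ij}-\tfrac12v_\ell^2\big|A^{(\ell)}_{ij}-e_\ell\big|\Big).$$
Call $i$ *bad* if $Y_i(S')<-\log\mathbb Ee^{-Y_i(S')}-y$ for some $S'$. Rows are bad independently. By Markov's inequality, each is bad with probability at most $(n/m)e^{-y}\le e^{-y/2}$.

With $k=\lceil m/40\rceil$, the chance of $k$ or more bad rows is at most $(en/k)^ke^{-ky/2}\le e^{-my/160}$. Outside ten such events, fewer than $m/4$ nodes are bad over both sides and all colours. If $I_\nu\ge C\log n$, none is bad, except with probability $10ne^{-y/2}$. Since $mI_\nu\ge C\log(en)$, the exceptional probabilities sum to at most $n^{-4}$.

**Step 3: pairs.** Let $i\in S$ and $i'\in S'$ form a pair of colour $\kappa$ in which neither node is bad. For each $(j,\ell)$, put $\chi=|A^{(\ell)}_{ij}-e_\ell|+|A^{(\ell)}_{i'j}-e_\ell|$. Then $\xi^2\le\chi\le2$ and $\mathbb E\chi=\min\{p+q,2-p-q\}\le2s$. As $v$ is a multiple of an allowed weight vector, completing the square gives
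$$\tfrac12Z_{\pi^*}(i,i')\ge\sum_{j,\ell}\big(v\xi-\tfrac12v^2\xi^2\big)\ge Y_i(S')+Y_{i'}(S).$$
Since $|v|\le1/4$, the inequality $e^u\le1+u+u^2$ gives $\mathbb Ee^{-v\xi+v^2\chi/2}\le1-v\delta+4v^2s$. Hence
$$\log\mathbb Ee^{-Y_i(S')}+\log\mathbb Ee^{-Y_{i'}(S)}\le-r\Gamma(v).$$
It follows that $Z_{\pi^*}(i,i')\ge2(4y-2y)=4y$.

**Step 4: conclusion.** In (a), each candidate has too few cells on one side, so $d\ge m/2$ by Lemma 1. More than half of the matched pairs then contain no bad node. Also $\phi(\min\{m,d\})\le2\phi(m)$. In (b), no matched pair contains a bad node, and the denominator is at most $\log(en)$. ∎

## Appendix B. Proofs for the sequential algorithm

### B.1. Proof of Theorem 3

By Theorem 1, the true pair is accepted. For large $C$, Theorem 2(a) rejects every earlier pair. If $I_\nu\ge C\log n$, Theorem 2(b) shows that $\pi^*$ is the only minimizer at the true pair. ∎

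### B.2. Proof of Theorem 4

We adapt the second-moment argument for submatrix detection (Butucea and Ingster, 2013). We use Hoeffding (1963, Theorem 4): a convex function of a sum sampled without replacement has expectation at most its expectation under sampling with replacement.

**The models.** On each side, use $K_0=\lfloor n/(2m)\rfloor$ communities of size $m$, and one community $D$ made of the remaining nodes. Then $|D|\ge n/2\ge3m$. The *base model* has probability $\rho/2+\eta\rho$ on the blocks $(k,k)$ with $k\le K_0$, and $\rho/2$ elsewhere.

For the alternative, draw $u$ and $v$ independently and uniformly among the vectors in $\{0,\pm1\}^D$ with $m$ entries of each sign. Give position $(i,j)\in D^2$ in layer $\ell$ the probability $\rho/2+\eta\rho\,\epsilon_\ell u_iv_j$.

If $m\lambda\le c\phi(m)$, take $\epsilon_\ell\equiv1$. Otherwise $\nu=2$ and $m^3\lambda^2/L\le c\phi(m)$, and we take independent uniform signs $\epsilon_\ell$. All these models lie in $\Theta_\nu$. The base model has $K_0+1$ communities on each side, and the alternatives have $K_0+3$.

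**The second moment.** Give the observer independent diagonal entries too, which can only help. Let primes denote an independent copy of the prior, and put $X=\langle u,u'\rangle$ and $Y=\langle v,v'\rangle$. With $\alpha=\eta^2\rho^2/\{\frac\rho2(1-\frac\rho2)\}\le4\lambda/L$, the divergence of the mixture from the base model satisfies
$$1+\chi^2=\mathbb E\prod_{i,j,\ell}\big(1+\alpha\epsilon_\ell\epsilon'_\ell u_iu'_iv_jv'_j\big)\le\mathbb E\exp\Big(\alpha XY\sum_\ell\epsilon_\ell\epsilon'_\ell\Big).$$
For constant signs, this is at most $(\mathbb Ee^{2\lambda X^2})^2$. For random signs, $|Y|\le2m$ gives the bound $\mathbb Ee^{32m^2\lambda^2X^2/L}$. In both cases the coefficient of $X^2$ is at most $32c\phi(m)/m$.

A uniformly chosen coordinate $U$ of $u'$ is centered and satisfies $\mathbb Ee^{\phi(m)U^2}\le1+4e$. Thus $\mathbb Ee^{\theta U}\le e^{C\theta^2/\phi(m)}$ for all $\theta$. Given $u'$, $X$ is a difference of two sums of $m$ coordinates sampled without replacement. Cauchy–Schwarz and Hoeffding's comparison give $\mathbb Ee^{\theta X}\le e^{4Cm\theta^2/\phi(m)}$.

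So $X$ is sub-Gaussian with variance proxy $O(m/\phi(m))$, and $\chi^2\le1/25$ for small $c$. The total variation distance is then at most $1/10$, which proves the claim. ∎

## Appendix C. Proofs for the tournament

### C.1. Preliminary lemmas

In this subsection, fix $\eta\in(0,1)$, a positive integer $t$, $\beta\in(0,1/4)$ and $\Lambda\ge1$. Put
$$\gamma=\eta/(8t),\qquad q=\Lambda/\beta,\qquad G=(1+1/\eta)^q .$$
The first lemma is a set-pair inequality of the kind introduced by Bollobás (1965).

**Lemma 3.** Let each vector $a$ in a family in $[0,1]^k$ carry an index set $H_a$ of size at most $q$. Suppose that any two vectors $a,a'$ differ by at least $\eta$ at some index in $H_a\cap H_{a'}$. Then the family has at most $G$ members.

*Proof.* Draw $U_1,\dots,U_k$ independently and uniformly from $\{0,\dots,\lfloor1/\eta\rfloor\}$. The events $\{U_l=\lfloor a_l/\eta\rfloor\text{ for all }l\in H_a\}$ are disjoint, and each has probability at least $1/G$. ∎

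Given an $\eta$-separated $n\times n$ matrix with entries in $[0,1]$, call two sender cells *adjacent* if their rows satisfy both of the following:

- they differ by more than $2\gamma$ on at most $q$ receiver cells, called the *support*;
- they differ by at least $\eta-2\gamma$ on exactly one receiver cell, called the *key*.

The next proof counts walks, as in the Moore bound of Alon et al. (2002).

**Lemma 4.** There are $O(n^{1+1/t})$ adjacent pairs, with a constant depending only on $\eta$, $t$ and $q$.

*Proof.* Take two neighbours of one cell that have the same key. Their rows differ by at least $\eta$ on some cell $R$. If $R$ were outside one support, it would be the key of the other neighbour, and hence in both supports. So $R$ lies in both supports. By Lemma 3, at most $G$ edges at a vertex share a key.

Consider a subgraph of minimum degree $D\ge2t^2qG$, and a stationary simple random walk $x_0,\dots,x_t$ on it. The key of a step lies in the support of a given earlier step with probability at most $qG/D$. By reversibility, the same holds for a later step. Hence, with probability at least $1/2$, no key lies in the support of another step.

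For such a walk, the rows of $x_0$ and $x_t$ differ by at least $\eta-2t\gamma>2t\gamma$ on each key. They differ by more than $2t\gamma$ on at most $tq$ cells. Thus at most $(tqG)^t$ such walks have given endpoints. Each has probability at most $D^{-t}$ given $x_0$, so $1/2\le n(tqG/D)^t$.

Every subgraph therefore has a vertex of degree $O(n^{1/t})$. Deleting such vertices one at a time gives the bound. ∎

**Lemma 5.** Let $m\to\infty$ and $\bar m=n^{o(1)}$. Consider a family of co-partitions with cell sizes in $[m,\bar m]$, in which each $\sigma$ carries an $\eta$-separated matrix $M_\sigma\in[0,1]^{n\times n}$. Fix $\pi$ in the family. For $\sigma\ne\pi$, let $mV$ be the number of visible positions, where $|M_\pi-M_\sigma|>\gamma$. Let $mU$ be the number of large positions, where $|M_\pi-M_\sigma|\ge\eta-3\gamma$. Then:

(a) $V>\beta$, and at most $3V/\beta$ diagonal positions are visible;

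(b) the number of $\sigma$ with given $U$ and $V$ is at most $n^E$, where
$$E=\frac{1+1/t}{1-3\beta}\,U+\Big(\frac4\Lambda+o(1)\Big)V$$
and the $o(1)$ does not depend on the family, $\pi$, $U$ or $V$.

*Proof.* We give the definitions and counts for rows. They apply to columns as well.

**Step 1: atoms.** An *atom* is a nonempty intersection $S\cap S'$ of sender cells $S\in\pi$ and $S'\in\sigma$. Write $a_S$ and $b_{S'}$ for the corresponding rows of $M_\pi$ and $M_\sigma$. All rows of the atom have the same difference $D=a_S-b_{S'}$.

If $D$ has at most $\beta m$ visible positions, call $S$ and $S'$ *twins*. Otherwise call the atom and its rows *moved*. By separation, a cell has at most one twin. A cell without a twin is an *orphan*. At most $V/\beta$ rows are moved, so each of $\pi$ and $\sigma$ has at most $V/(\beta m)$ sender orphans.

If no row or column is moved, then $\sigma=\pi$. Hence $V>\beta$. Suppose $(i,i)$ is visible. Then either row $i$ is moved, or column $i$ lies in an atom of size below $m/2$. An unmoved atom of that size is outnumbered by the moved columns of its $\pi$-cell. So at most $2V/\beta$ columns lie in atoms of size below $m/2$. This proves (a).

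**Step 2: describing $\sigma$.** List the orphans of $\pi$ and give the number of orphans of $\sigma$. Name each cell of $\sigma$ by its twin, or by a serial number if it is an orphan. There are at most $n$ names.

Then $\sigma$ is determined by the list of moved atoms, given as pairs of names, and by their members. The orphans cost a factor $n^{O(V/m)}$ in the count. The members cost at most $(2\bar m)^{V/\beta}$. The lengths of all lists and sublists cost $e^{O(V)}$. Each of these factors is $n^{o(1)V}$, so it remains to count the pairs of names.

**Step 3: rare atoms.** Call an atom *thin* if its size is below $\beta m/(2\Lambda^2)$. Call a receiver cell of either co-partition *full* for an atom if it contains at least $(1-\beta)m$ large positions of $D$. We pay $n^2$ for each moved atom of the following three kinds.

- Atoms for which $D$ has more than $\Lambda m$ visible positions. There are at most $V/\Lambda$.
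- Atoms that are not thin. There are $O(V/m)$.
- Other atoms that have no full $\pi$-cell, or no full $\sigma$-cell. We claim there are $O(V/m)$.

To prove the claim, suppose that $S\cap S'$ has no full $\pi$-cell. If $S'$ had a twin $S_2$, a cell separating $a_S$ from $a_{S_2}$ would be full. So $S'$ is an orphan.

Fix this orphan. For each such $S$, let $H_S$ be the set of receiver $\pi$-cells that contain more than $\beta m$ visible positions of $D$. Then $|H_S|\le q$. A cell separating two such rows $a_S$ and $a_{\tilde S}$ must lie in $H_S$, since otherwise it is full for $\tilde S\cap S'$. Likewise it lies in $H_{\tilde S}$. Lemma 3 allows at most $G$ such atoms per orphan. The case of no full $\sigma$-cell is symmetric, and the claim follows.

Over both sides, the atoms of this step cost $n^{(4/\Lambda+o(1))V}$.

**Step 4: the remaining atoms.** These are thin. Choose one row from each. Give the atom a *credit* of $1/m$ for each large position in that row, halved when the column lies in a thin atom. Do the same for column atoms. A position is used by both sides only if its row and column atoms are both thin. Hence the credits of both sides sum to at most $U$.

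*Case 1: $S$ or $S'$ is an orphan.* List these atoms orphan by orphan. Each then needs one name, at a cost $n$. The atom has a full $\pi$-cell and a full $\sigma$-cell. Let $X$ and $X'$ be their sets of large positions. If the two cells meet in a thin atom, $m$ times the credit is at least $(|X|+|X'|-\beta m)/2$. Otherwise it is at least $(|X|+|X'|)/2$. So the credit is at least $1-3\beta$.

*Case 2: $S$ has a twin $S'_1$ and $S'$ has a twin $S_2$.* Put $u=a_S-a_{S_2}$ and $u'=b_{S'_1}-b_{S'}$. Each is within $\gamma$ of $D$ outside at most $\beta m$ columns. Therefore $|u|>2\gamma$ on at most $2\Lambda\le q$ cells of $\pi$, and $|u'|>2\gamma$ on at most $2\Lambda$ cells of $\sigma$.

Since $\eta-4\gamma>2\gamma$, all but $2\beta m$ large positions lie in the at most $4\Lambda^2$ intersections of these cells. So at most $4\beta m$ large positions lie in thin atoms.

Let $k\ge1$ be the number of cells on which $|u|\ge\eta-2\gamma$. Each of them is full, so the credit is at least $k(1-\beta)-2\beta\ge k(1-3\beta)$. If $k\ge2$, we pay $n^2$. If $k=1$, then $S$ and $S_2$ are adjacent in $M_\pi$, and by Lemma 4 we pay $O(n^{1+1/t})$.

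In every case, an atom with credit $x$ costs $O(n^{(1+1/t)x/(1-3\beta)})$. There are $O(V)$ such atoms. Multiplying their costs proves (b). ∎

### C.2. Proof of Theorem 5(a)

Choose $\eta'$ and $t$ so that $1/t<\varepsilon/8$ and $(1+\varepsilon)h(\eta'-4\gamma)\ge(1+\varepsilon/2)h(\eta)$.

By Hoeffding's inequality, with probability $1-o(1)$ all entries of $M_{\pi^*}$ are within
$$C\zeta^{-1}\sqrt{\log n/(m^2L)}=O(m^{-1/4})$$
of the true layer averages. Condition on such an $A'$. Then $\pi^*$ is kept and all the matrices $M_\sigma$ are fixed. The entries of $A$ remain independent, and by Bayes' rule their means change by $O(\zeta)$.

Compare $\pi^*$ with a kept $\sigma$. For large $n$, the indicators counted by $Y$ have average mean at most $p_0$. Apply Markov's inequality to the square root of the likelihood ratio, and then the arithmetic–geometric mean inequality. This shows that $\pi^*$ fails to beat $\sigma$ with probability at most
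$$\Big(\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)}\Big)^N\le e^{-Nh(p_1-p_0)},$$
where the last inequality is Cauchy–Schwarz.

We apply Lemma 5 with $\eta'$ in place of $\eta$. The gap $p_1-p_0$ is at least $\eta'-4\gamma$ for the large set and at least $\gamma/2$ for the visible set. By Lemma 5(a), the selected set satisfies
$$\frac{Nh(p_1-p_0)}{\log n}\ge\max\big\{(1+\tfrac\varepsilon2)U-o(1)V,\ c_2V\big\}\ge(1+\tfrac\varepsilon4)U+(c_3-o(1))V .$$
Here $c_2=h(\gamma/2)/(2h(\eta))$, and the second inequality takes a convex combination. Neither $c_2$ nor $c_3>0$ depends on $\beta$ or $\Lambda$.

Choose $\beta$ with $(1+1/t)/(1-3\beta)\le1+\varepsilon/4$, and $\Lambda$ with $4/\Lambda\le c_3/4$. The integer $k=mV$ exceeds $\beta m$, and $mU\in\{0,\dots,k\}$. By Lemma 5(b), the total failure probability is at most
$$\sum_{k>\beta m}(k+1)\,n^{-c_3k/(2m)}=O\big(m^2n^{-c_3\beta/2}\big)=o(1).\qquad∎$$

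### C.3. Proof of Theorem 5(b)

The hypothesis gives $mL=O(\log n)$. Put $N=\lceil n^{1-\varepsilon/2}\rceil$, $K=\lfloor(n-N)/m\rfloor$ and $K'=\lfloor K/2\rfloor$.

**The models.** Fix $K$ receiver communities of size $m$ or $m+1$, the first $K'$ having size $m$. In every layer, for $0\le k\le K$ and $1\le l\le K$, let
$$B(k,l)=\tfrac{1-\eta}2+\eta\,\mathbf 1\{k=l\}.$$
Divide $n-N$ senders as evenly as possible among the labels $1,\dots,K$. Call the other $N$ senders *free*.

Under the first prior, the free senders receive independent uniform labels in $[K']$. Under the second, a uniform set of $m$ free senders receives the label $0$ instead.

Some label in $[K']$ receives $j=\lceil4/\varepsilon\rceil$ or more free senders with probability at most $K'(N/K')^j=o(1)$. So both priors put mass $1-o(1)$ on models in $\Theta_{\rm bal}$ with sizes $m+O(1)$. Their community numbers are $(K,K)$ and $(K+1,K)$.

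**One row.** Again give the observer diagonal entries. Let $P_k$ be the law, over all layers, of a row with label $k$. Put $Q=K'^{-1}\sum_{k=1}^{K'}P_k$. Under $P_0$, the events $\{dP_k/dP_0\ge1\}$, $k\in[K']$, are independent. Each has probability
$$w=\mathbb P\Big(\mathrm{Bin}\big(mL,\tfrac{1-\eta}2\big)\ge\tfrac{mL}2\Big)\ge\sqrt{\frac{1-\eta}{1+\eta}}\ \frac{e^{-mLh(\eta)}}{mL+1}\ge n^{-1+\varepsilon-o(1)},$$
where we kept only the central binomial term. By Chernoff's inequality, $dQ/dP_0\ge w/2$ except with $P_0$-probability $e^{-K'w/8}=o(1/m)$.

Let $\tilde P$ be $P_0$ conditioned on $dQ/dP_0\ge w/2$. Then $d\tilde P/dQ\le4/w$. Replacing $P_0$ by $\tilde P$ changes the second mixture by $o(1)$ in total variation.

**All rows.** Let $H$ be the overlap of two independent uniform $m$-subsets of the free senders. By Hoeffding's comparison, the divergence of the modified mixture from $Q^{\otimes N}$ satisfies
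$$1+\chi^2\le\mathbb E(4/w)^H\le\Big(1+\frac{4m}{wN}\Big)^m=1+o(1).$$
The two mixtures are therefore $o(1)$ apart in total variation. ∎

## Appendix D. Proofs for the polynomial-time algorithm

### D.1. Proof of Theorem 6

**Same community.** Condition on the rows $a_t,a'_t$. The $X_{j\ell}$ are then independent and symmetric. Over both sides there are at most $2n^{4b+5}$ choices of nodes and level sets. By (1), the probability that some such pair is not joined is at most $4n^{-4}$.

**Different communities.** Fix all the $a_t$ in the community of $i$, and all the $a'_t$ in that of $i'$. Put $\beta_j=L^{-1}\sum_\ell(\mathbb E\xi_{j\ell}(i,i'))^2$. Call $j\in J$ *strong* if $\beta_j>\eta^2\rho^2/4$, and *weak* otherwise. The number $m'$ of columns in $J$ with $\beta_j\ge\eta^2\rho^2$ is at least $m-(4b+4)\ge m/2$.

The $Q_j$ are independent, with means $bL\beta_j$ and variances at most $4bL\rho^2$. By Bernstein's inequality, a deviation of $bL\eta^2\rho^2/4$ in a given direction has probability at most $p=e^{-b\omega/140}$.

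If $p>e^{-8}$, select all of $J$. Otherwise select $\{j:Q_j\ge bL\eta^2\rho^2/2\}$. In the second case:

- half or more of the $m'$ columns are lost with probability at most $2^{m'}p^{m'/2}\le p^{m/8}$;
- at least $m+n\sqrt p$ weak columns are selected with probability at most $(e\sqrt p)^m\le p^{m/4}$.

Both bounds are at most $n^{-8}$, since $b\ge1$ in this case and $m\omega\ge C\log n$. Outside these events, the selected set has $H\ge m/4$ strong columns and at most $H'=m+e^4n\sqrt p$ weak ones.

The selection is independent of the $X_{j\ell}$, whose means are nonnegative. Given the selection, $\sum X_{j\ell}$ has mean $M\ge HL\eta^2\rho^2/4$. Also
$$M\le\sum\mathbb EX_{j\ell}^2\le V:=4(H+H')L\rho^2 .$$
By Bernstein's inequality, $\sum X_{j\ell}\ge M/2$ and $\sum X_{j\ell}^2\le2V$, except with probability $2e^{-cM^2/V}$. On this event $W\ge M^2/(8V)$. Finally,
$$\frac{M^2}{V}\ge\frac{\omega H^2}{64(H+H')}\ge\frac{c\,\omega m^2}{m+n\sqrt p}\ge cC(b+1)\log n .$$
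For large $C$, the pair is joined with probability at most $4n^{-8}$. A union bound completes the proof. ∎

### D.2. Proof of Proposition 1

We use a rejection kernel, in the manner of Brennan et al. (2019). Take the base model of Appendix B.2 with $\rho=1$, and sample all entries outside $D\times D$ from it. Identify the rows of $D$ with the first $N$ vertices of the input graph, and the columns of $D$ with the other $N$.

Let $P=\mathrm{Bernoulli}(\frac12+\eta)^{\otimes L}$. Generate the $L$ entries at each off-diagonal position of $D\times D$ as follows.

- If the corresponding edge is present, draw them from $P$.
- Otherwise draw $y$ uniformly from $\{0,1\}^L$ and $y'$ from $P$, repeat until $y\ne y'$, and output $y$. This takes at most two rounds on average.

An edge that is present with probability $2^{-L}$ yields $y$ with probability $2^{-L}P(y)+2^{-L}(1-P(y))=2^{-L}$. So without a clique we obtain exactly the base model, which has $K_0+1$ communities on each side.

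A uniformly planted clique has at least $m$ vertices in each half with probability $1-o(1)$. It also leaves at least $N-4m\ge m$ vertices of each half outside. It raises one block to $\frac12+\eta$, which gives a model in $\Theta_1(m,1,\eta)$ with $K_0+2$ communities on each side. The estimator distinguishes the two cases. ∎
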